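\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}
\newtheorem{fact}{Fact}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bF}{\mathbf{F}}

\begin{document}

\title{Tolerable Delays and Losses of a Supervisor in Networked Discrete-Event Systems with FIFO Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In networked discrete-event systems, safety is usually verified for given bounds on communication delays and losses. We ask for which bounds a given finite supervisor is safe. We use the model of Hou et al., in which both channels are first-in-first-out and the actuator holds the last command it received. We show that the set of all tolerable delay and loss bounds is computable. We then fix the other bounds and study the largest tolerable control delay, called the margin. With at most two controllable events, the margin is infinite or at most quadratic in the number of joint states of the plant, the supervisor, and the observation channel. Deciding which case holds is NL-complete. With any fixed number $k\ge3$ of controllable events, deciding whether the margin is infinite is $\bF_{\omega^{k-2}}$-complete, hence Ackermann-complete for $k=3$. Finite margins of the corresponding size occur for fully observable plants under one fixed supervisor with $k+1$ states. Finally, for control delays only, we compare the exact state estimates with the earlier sliding-window estimates. They always agree for one controllable event. For two, it is undecidable whether they agree for every delay bound.
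\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{supervisor} that controls a discrete-event system (DES) over a network acts on old observations, and its commands take effect late. In the sliding-window model of \cite{lin,liu}, an event may occur if any recent command enables it. Hou et al.\ \cite{hou} pointed out that this admits behaviors that cannot occur over first-in-first-out (FIFO) channels, because a command that has been replaced never returns. They gave an exact model and an exact online state estimator. Both take four numbers as given: the delay bounds $N_o,N_c$ and the loss bounds $N_{l,o},N_{l,c}$.

In this paper, we ask what the exact model says when these numbers are not given. Which networks does a supervisor tolerate? How large a delay must be tested before the supervisor can be declared safe for all delays? Can one tell whether the exact estimator ever improves on the window estimator?

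The answers depend on the number $k$ of controllable events.
\begin{enumerate}
\item For every finite plant and supervisor, the set of tolerable quadruples $(N_o,N_c,N_{l,o},N_{l,c})$ is computable (Theorem~\ref{T1}).
\item Fix the three bounds other than $N_c$. For $k\le2$, it suffices to test a control delay of quadratic size, and safety for all control delays is NL-complete. For each fixed $k\ge3$, the problem is complete for the fast-growing class $\bF_{\omega^{k-2}}$. Already for $k=3$, the first unsafe delay has no primitive recursive bound (Theorems~\ref{T2} and~\ref{T3}). In the window model it is at most $k+1$ times the number of joint states of plant and supervisor (Proposition~\ref{Pwin}).
\item With control delays only, the two estimators coincide for $k\le1$. For $k=2$, it is undecidable whether they coincide for all $N_c$ (Theorem~\ref{T4}).
\end{enumerate}
Large margins arise because the commands in transit form a memory. The plant writes to it by causing observations, and reads from it by executing controllable events. The actuator may skip a command or use it repeatedly, so only changes of command carry information. With two controllable events this memory is a single counter. With three it can hold any number of lossy counters.

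Tolerable delays have been studied in other models. Zhang et al.\ \cite{zhang} compute a maximal delay bound for distributed timed supervisors, with a finite automaton as the channel for each communicated event. Fr\"anzle et al.\ \cite{fraenzle} show that winning a safety game under every constant delay is PSPACE-complete. We know of no corresponding result for the model of \cite{hou}.

Our tools come from lossy channel systems. Their reachability problem is decidable \cite{aj} and $\bF_{\omega^\omega}$-complete \cite{cs,ss}. For lossy rewriting and embedding problems over $p\ge4$ letters, Karandikar and Schmitz \cite{ks} give $\bF_{\omega^{p-2}}$-hardness and membership in $\bF_{\omega^{p-1}+1}$. Neither bound is sharp enough for our classification. Our lower bound uses the ordinal codes of \cite{cs,ks}, stored with one letter fewer. Our upper bound adapts the method of \cite{ss} to an order that ignores repetitions. We prove both in full.

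Section II recalls the model. Section III describes its dynamics when delays are unbounded. Section IV computes the tolerable bounds, and Section V studies the delay margin. Section VI treats the window model, Section VII gives an application to synthesis, and Section VIII concludes. The two longest proofs are in the Appendix.

\section{Preliminaries}

\subsection{Networked supervisory control}

The plant is a deterministic finite automaton $G=(Q,\Sigma,\delta,q_0)$ with safe states $Q_H\subseteq Q$. The sets of controllable, uncontrollable, and observable events are $\Sigma_c$, $\Sigma_{uc}$, and $\Sigma_o$, and $P$ is the projection onto $\Sigma_o^*$. Throughout, $k=|\Sigma_c|$. A supervisor $S$ consists of a complete deterministic finite automaton $(X,\Sigma_o,\xi,x_0)$ and a map $\gamma$ that assigns to each $p\in X$ a command $\gamma(p)$ with $\Sigma_{uc}\subseteq\gamma(p)\subseteq\Sigma$. We write $S(t)=\gamma(\xi(x_0,t))$.

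Let $\nu=(N_o,N_c,N_{l,o},N_{l,c})$. A state of the communication automaton of \cite{hou} is a tuple $(q,\theta_o,\theta_c,p)$ with $q\in Q$ and $p\in X$. The configuration $\theta_o$ consists of a queue of observable events and a loss counter. The configuration $\theta_c$ consists of the command in use, a queue of commands, and a loss counter. Every queue entry has an age. Initially, $q=q_0$, $p=x_0$, the queues are empty, the counters are zero, and $S(\varepsilon)$ is in use. There are five kinds of moves.
\begin{enumerate}
\item A \emph{plant event} $\sigma$ must be defined at $q$ and belong to the command in use. It updates $q$ and increases all ages by one. The new ages must be at most $N_o$ in the observation queue and at most $N_c$ in the command queue. If $\sigma\in\Sigma_o$, it then joins the observation queue with age zero.
\item An \emph{observation loss} removes any entry of the observation queue and increments its counter, which must remain at most $N_{l,o}$.
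\item A \emph{delivery} removes the first entry $\sigma$ of the observation queue and resets its counter. The supervisor moves to $p'=\xi(p,\sigma)$, and $\gamma(p')$ joins the command queue with age zero.
\item A \emph{control loss} removes any entry of the command queue and increments its counter, which must remain at most $N_{l,c}$.
\item An \emph{execution} removes the first entry of the command queue, puts it in use, and resets the counter of that queue.
\end{enumerate}
Let $\cL_\nu$ be the set of strings of plant events along finite runs. We also allow a bound to be $\infty$, in which case the corresponding ages or counter are not recorded. The language $\cL_\nu$ increases with $\nu$, and it is the union of the $\cL_{\nu'}$ over the finite $\nu'\le\nu$.

Let $\Theta_o$ be the set of possible $\theta_o$. Queued observations have distinct ages, so for finite $N_o$,
\[
|\Theta_o|\le(|\Sigma_o|+1)^{N_o+1}(N_{l,o}+1),
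\]
where the last factor is omitted if $N_{l,o}=\infty$.

\begin{definition}
The supervisor $S$ \emph{tolerates} $\nu$ if $\delta(q_0,s)\in Q_H$ for all $s\in\cL_\nu$. Its \emph{tolerance region} is the set of tolerated $\nu\in\mathbb N^4$. For given finite $N_o,N_{l,o},N_{l,c}$, its \emph{delay margin} $D$ is the supremum of the tolerated $N_c\in\mathbb N$, with $D=-1$ if there is none.
\end{definition}

\begin{example}\label{E1}
Let $G$ be a chain labeled $\alpha\beta\beta\alpha c$ whose last state is the only unsafe one. Let $\Sigma_c=\{c\}$ and $\Sigma_o=\{\alpha,\beta\}$, and let $S$ enable $c$ only after observing $\alpha\alpha$. A violation requires both occurrences of $\beta$ to be lost. If $N_o=0$, no delivery can separate these losses, so $S$ tolerates $(0,\infty,1,\infty)$. If $N_o=1$, the first $\alpha$ can be delivered between them, which resets the counter. The minimal vectors that are not tolerated are $(0,0,2,0)$ and $(1,0,1,0)$. Thus the two delays cannot be replaced by their sum.
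\end{example}

\subsection{Results used from the literature}

A \emph{lossy channel system} is a finite automaton that appends letters to, and removes prescribed letters from the heads of, finitely many initially empty queues. Queued letters may disappear at any time.

\begin{fact}[\cite{aj}]\label{Faj}
Reachability of a control state in a lossy channel system is decidable.
\end{fact}

The fast-growing functions are $F_0(x)=x+1$, $F_{\alpha+1}(x)=F_\alpha^{x+1}(x)$, and $F_\lambda(x)=F_{\lambda[x]}(x)$ for limit ordinals $\lambda$. Superscripts on functions denote iteration. For sums in Cantor normal form, $(\mu+\omega^{\beta+1})[x]=\mu+\omega^\beta(x+1)$ and $(\mu+\omega^\lambda)[x]=\mu+\omega^{\lambda[x]}$. Put $h(x)=2^x$, and define $F_{h,\alpha}$ in the same way from $F_{h,0}=h$.

The class $\bF_\alpha$ consists of the problems decidable in time $F_\alpha(e(n))$, where $e$ is computable in time bounded by a fixed iterate of some $F_\beta$ with $\beta<\alpha$. Such functions also serve as reductions \cite{hier}. The class $\bF_\omega$ is called Ackermann.

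\begin{fact}[{\cite[Sec.~2.3.2, Cor.~4.3, Lem.~4.6, Thm.~5.1]{hier}}]\label{Fhier}
Let $\omega\le\alpha\le\omega^\omega$. Halting is $\bF_\alpha$-complete for deterministic Minsky machines $\cM$ whose counter sum, initially zero, stays at most $F_\alpha(|\cM|)$. If $e$ is elementary, then exhaustive search for a certificate of size at most $F_{h,\alpha}(e(n))$, checkable in elementary time, is in $\bF_\alpha$.
\end{fact}

The \emph{norm} of an ordinal is the largest coefficient occurring at any depth of its Cantor normal form.

\begin{fact}[{consequence of \cite[Thm.~3.3]{ord}}]\label{Ford}
Let $\alpha\le\omega^\omega$, and let $n_0$ be at least the norm of $\omega^\alpha$. A sequence $\alpha_0>\alpha_1>\cdots$ below $\omega^\alpha$ in which $\alpha_t$ has norm at most $h^t(n_0)$ has at most $F_{h,\alpha}(n_0)$ terms.
\end{fact}

A \emph{min-plus automaton} is a nondeterministic finite automaton with transition weights in $\mathbb N$. It maps a word to the least total weight of an accepting path, or to $\infty$ if there is none.

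\begin{fact}[\cite{krob}]\label{Fkrob}
For functions $f_1,f_2$ given by min-plus automata, it is undecidable whether $f_1\le f_2$ on all words.
\end{fact}

\section{Dynamics under unbounded delays}

We first describe the control channel when $N_c=\infty$.

\begin{definition}
A \emph{channel automaton} $\cA$ over an alphabet $\Gamma$ is a finite directed graph with an initial vertex and a set of target vertices. Each edge is a write ${!a}$, a read ${?a}$ (with $a\in\Gamma$), or silent. A \emph{matching} of a path is a nondecreasing map that sends each read on the path to an earlier write of the same letter. A \emph{witness} is a path from the initial vertex to a target that has a matching.
\end{definition}

A matching may skip a write or use it several times. A one-channel lossy system corresponds to strictly increasing matchings.

\begin{proposition}\label{Pto}
Let $N_o$ be finite, and let the loss bounds be finite or infinite. One can construct a channel automaton $\cA$ over $\Sigma_c$ with $M=|Q||X||\Theta_o|$ vertices such that $S$ tolerates $(N_o,\infty,N_{l,o},N_{l,c})$ if and only if $\cA$ has no witness. If $\cA$ has a witness of length $L$, then $S$ does not tolerate $(N_o,L,N_{l,o},0)$.
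\end{proposition}

\begin{proof}
The vertices are the triples $(q,\theta_o,p)$, and the targets are those with $q\notin Q_H$. Plant events, observation losses, and deliveries give edges, with all conditions on $\theta_c$ ignored. A controllable plant event $a$ is labeled ${?a}$, and the other edges are silent. In addition, $(q,\theta_o,p)$ has a self-loop ${!a}$ for each $a\in\gamma(p)\cap\Sigma_c$.

Consider a run that reaches an unsafe state. Immediately after a command is issued, insert one write for each controllable plant event that occurs while that command is in use, in the order of these events. For the initial command, insert the writes at the start. Delete the executions and control losses. By FIFO, the result is a witness.

Conversely, take a witness of length $L$. Attribute each write to the last command issued before it, counting the initial command. The matching then assigns to each controllable event an earlier command that contains it, and this assignment is nondecreasing. Follow the path, and before each controllable event execute queued commands until the assigned one is in use. Uncontrollable events belong to every command. We obtain an unsafe run with no control loss and at most $L$ plant events, so no age exceeds $L$.
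\end{proof}

For the converse construction, one supervisor suffices. Let $|\Gamma|=k$, and let $\bar\Gamma=\{\bar a:a\in\Gamma\}$ be a set of \emph{requests}. Put $\Sigma=\Gamma\cup\bar\Gamma\cup\{u_0,u_1\}$ and $\Sigma_c=\Gamma$, and choose any $\Sigma_o\supseteq\bar\Gamma$. The \emph{echo supervisor} $S_k$ issues $\Sigma_{uc}\cup\{a\}$ if the last request it observed is $\bar a$, and $\Sigma_{uc}$ if it has observed none. It has $k+1$ states.

The \emph{load} of a matching is the maximum, over all points of the path, of the number of past writes that are matched to future reads.

\begin{proposition}\label{Pfrom}
For every channel automaton $\cA$ over $\Gamma$, one can construct a plant of linear size with the following properties.
\begin{enumerate}
\item If $\cA$ has a witness, then $S_k$ does not tolerate $(0,\infty,0,0)$.
\item If $S_k$ does not tolerate $\nu$, then $\cA$ has a witness with a matching of load at most $N_o+N_c+3$.
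\end{enumerate}
\end{proposition}

\begin{proof}
The vertices of $\cA$ are states of the plant, and the targets are the unsafe states. The $i$th edge leaving a vertex becomes the string $u_0^{i-1}u_1\sigma$, where $\sigma$ is $\bar a$ for ${!a}$, $a$ for ${?a}$, and $u_0$ for a silent edge. Sharing prefixes makes the plant deterministic and of linear size.

For 1), follow the witness and deliver all observations at once. Before each controllable event, execute the queued commands up to the one triggered by the matched request.

For 2), take an unsafe run. When $a\in\Gamma$ occurs, the command in use was issued at a time when the last delivered request was an occurrence of $\bar a$. Match $a$ to this occurrence. By FIFO, this is a matching.

Suppose that at some point $b$ past requests are matched to future reads. For the $j$th of them, choose such a read. Let $\pi_j$ be the command then in use, and let $o_j$ be the observed event that triggered $\pi_j$. All $b$ requests are delivered, so for $j<b$ the event $o_j$ occurs at or after the $j$th request and before the next. Hence $o_1,\dots,o_{b-1}$ are distinct past events. Since $\pi_1$ is still to be used, $\pi_2,\dots,\pi_{b-1}$ have not yet been executed. At most $N_o+N_c$ plant events occur between $o_j$ and the execution of $\pi_j$. Thus $o_2,\dots,o_{b-1}$ are among the last $N_o+N_c+1$ plant events, and $b\le N_o+N_c+3$.
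\end{proof}

Next we let the observation delay be unbounded.

\begin{proposition}\label{Pobs}
Let $\ell\in\mathbb N\cup\{\infty\}$.
\begin{enumerate}
\item The language $\cL_{(\infty,N_c,\ell,N_{l,c})}$ does not depend on $N_c$ or $N_{l,c}$.
\item Each of its strings has a run under $(\infty,\infty,\ell,0)$ in which every lost observation is lost immediately after it occurs.
\item If $\ell\in\{0,\infty\}$, the language equals $\cL_{(0,\infty,\ell,0)}$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) We turn a run under $(\infty,\infty,\ell,\infty)$ into a run under $(\infty,0,\ell,0)$ with the same plant events. First keep every lost command in the queue. Execute it just before the first command behind it that the original run executes, if there is one. This does not change the command in use at any plant event.

Now cut the sequence of observation losses and deliveries into blocks, ending a block at each delivery. Postpone the $j$th block until just before the $j$th execution, and omit the moves after the last block so used. The retained moves keep their order and act on the same entries. They remain legal because $N_o=\infty$. Every issued command is now executed at once.

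2) By 1), there is a run under $(\infty,\infty,\ell,0)$. Call an observation \emph{doomed} if this run loses it. We may assume that the $j$th loss removes the $j$th oldest doomed observation. Indeed, at least $j$ doomed observations have occurred by the $j$th loss. Also, when an observation with $i$ older doomed observations is delivered, at least $i$ losses have taken place. So the reassigned run is legal and has the same deliveries.

For $j=1,2,\dots$ in turn, consider the deliveries between the $j$th doomed event and its loss. They remove entries older than that event. Move them to just before the event, and move the loss to just after it. The order of losses and deliveries is unchanged. Issuing commands earlier is harmless because $N_c=\infty$.

3) In the run from 2), deliver every surviving observation immediately. For $\ell\in\{0,\infty\}$, this cannot violate the loss bound. The reverse inclusion follows from monotonicity.
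\end{proof}

Example~\ref{E1} shows that 3) fails for $\ell=1$.

\section{Computation of the tolerance region}

\begin{proposition}\label{Pdec}
Given $G$, $Q_H$, $S$, and $\nu\in(\mathbb N\cup\{\infty\})^4$, it is decidable whether $S$ tolerates $\nu$.
\end{proposition}

\begin{proof}
If $N_o$ and $N_c$ are finite, the communication automaton is finite. If $N_o$ is finite and $N_c=\infty$, apply Proposition~\ref{Pto} and Fact~\ref{Faj}: a channel automaton is simulated by a lossy channel system that remembers the last letter read and may use it again.

Let $N_o=\infty$ and $\ell=N_{l,o}$. We build a lossy channel system with two queues of commands, $U$ and $Y$. The queue $U$ holds the commands that the surviving undelivered observations will trigger. The finite control holds the plant state, the command in use, the observation loss counter (if $\ell$ is finite), and the state $p$ that the supervisor reaches after all surviving observations so far. There are three operations.
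\begin{itemize}
\item Perform a plant event $\sigma$ that is defined and belongs to the command in use. If $\sigma\in\Sigma_o$, do one of two things. Either increment the counter without exceeding $\ell$, or replace $p$ by $p'=\xi(p,\sigma)$ and append $\gamma(p')$ to $U$.
\item Transfer the head of $U$ to $Y$ and reset the counter.
\item Remove the head of $Y$ and put it in use.
\end{itemize}
Runs in which $U$ and $Y$ lose nothing correspond exactly to the runs in Proposition~\ref{Pobs}, part 2). They therefore generate $\cL_\nu$.

Losses in $U$ and $Y$ add no plant strings. A command lost from $U$ can instead be kept. If some command behind it is transferred, transfer it just before the first such command, and then lose it from $Y$. The counter is unchanged at every plant event. Losses from $Y$ are removed in the same way as the control losses in the proof of Proposition~\ref{Pobs}. Hence Fact~\ref{Faj} decides whether an unsafe state is reachable.
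\end{proof}

\begin{theorem}\label{T1}
Given $G$, $Q_H$, and $S$, one can compute finitely many $\nu_1,\dots,\nu_r\in(\mathbb N\cup\{\infty\})^4$ such that the tolerance region is $\bigcup_i\{\nu\in\mathbb N^4:\nu\le\nu_i\}$.
\end{theorem}

\begin{proof}
We use the argument of Valk and Jantzen \cite{vj}. Maintain a finite set $\mathcal B\subseteq\mathbb N^4$ of vectors that are not tolerated, initially empty. The set of vectors that lie above no member of $\mathcal B$ contains the tolerance region. It is defined by a conjunction of disjunctions of upper bounds on coordinates. Hence it is a computable finite union of boxes $\{\nu\in\mathbb N^4:\nu\le\nu_i\}$.

Test each $\nu_i$ by Proposition~\ref{Pdec}. If all are tolerated, return them. Otherwise, search a failing box for a finite vector that is not tolerated, add it to $\mathcal B$, and repeat. No added vector lies above an earlier one, so the procedure stops by Dickson's lemma.
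\end{proof}

\section{Size and complexity of the delay margin}

The following two propositions are proved in the Appendix.

\begin{proposition}\label{Pup}
Suppose that a channel automaton with $M$ vertices over $k$ letters has a witness, and let $L$ be the least length of one. If $k\le2$, then $L<2M^2$. If $k\ge3$, then
\[
L<M+F_{h,\alpha}(h^3(M+k))
\]
holds both for $\alpha=\omega^{k-2}$ and for $\alpha=\omega^\omega$.
\end{proposition}

\begin{proposition}\label{Plow}
Let $k\ge3$, $n\ge1$, and $B=F_{\omega^{k-2}}(n)$. Let $\cM$ be a deterministic Minsky machine whose counter sum stays below $B$. In time polynomial in $k+n+|\cM|$, one can construct a channel automaton over $k$ letters that has a witness if and only if $\cM$ halts. Every matching of every witness has load at least $B$.
\end{proposition}

\begin{theorem}\label{T2}
\begin{enumerate}
\item Let $N_o,N_{l,o},N_{l,c}$ be finite, and let $M=|Q||X||\Theta_o|$. If $D$ is finite, then $D<2M^2$ for $k\le2$, and $D<M+F_{h,\omega^{k-2}}(h^3(M+k))$ for $k\ge3$.
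\item For all $k\ge3$ and $n\ge1$, there is a fully observable plant with $k$ controllable events, of size polynomial in $k+n$, for which $S_k$ does not tolerate $(0,\infty,0,0)$ but tolerates every $\nu$ with
\[
N_o+N_c<F_{\omega^{k-2}}(n)-3,
\]
whatever the loss bounds.
\end{enumerate}
\end{theorem}

\begin{proof}
Part 1) follows from Propositions~\ref{Pto} and~\ref{Pup}. For 2), apply Proposition~\ref{Plow} to a machine that halts immediately, and then apply Proposition~\ref{Pfrom} with $\Sigma_o=\Sigma$.
\end{proof}

\begin{example}
The quadratic order is attained for $k=2$. Let the plant have a cycle labeled $\bar a\bar b u_0^m$ at its initial state. From that state, let a chain labeled $(ab)^m$ lead to the only unsafe state. The plant has $3m+2$ states. Use $S_2$ with $\Sigma_o=\{\bar a,\bar b\}$, $N_o=0$, and no losses.

The chain needs $2m$ successive commands, so at least $2m-1$ are queued when its first event occurs. The oldest then reaches age at least $m(m+2)-1$. If the last $2m$ commands are used one per event, no age exceeds this value. Hence $D=m^2+2m-2$.
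\end{example}

\begin{theorem}\label{T3}
Given $G$, $Q_H$, $S$, and finite $N_o,N_{l,o},N_{l,c}$, deciding whether $D=\infty$ is
\begin{enumerate}
\item NL-complete if $k\le2$ and $N_o,N_{l,o}$ are fixed;
\item $\bF_{\omega^{k-2}}$-complete for each fixed $k\ge3$;
\item $\bF_{\omega^\omega}$-complete if $k$ is unrestricted.
\end{enumerate}
The lower bounds hold for every fixed choice of the three bounds, with full observation and the supervisor $S_k$. The same classification holds for deciding whether $S$ tolerates $(\infty,\infty,\ell,\infty)$, both for $\ell=0$ and for $\ell=\infty$.
\end{theorem}

\begin{proof}
All these classes are closed under complement. By Proposition~\ref{Pto}, the upper bounds amount to finding a witness.

In case 1), the channel automaton can be constructed in logarithmic space. Guess a path of length below $2M^2$. Maintain the word formed by the writes from the last matched one onward (all writes, before the first read). A write appends a letter, and a read ${?a}$ deletes the prefix before an occurrence of $a$. Consecutive equal letters may be merged. Over two letters, the word is then determined by its first letter and its length, so logarithmic space suffices. Hardness follows from graph reachability by Proposition~\ref{Pfrom}, using silent edges only.

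In cases 2) and 3), $M$ is elementary in the input size. Membership follows from Proposition~\ref{Pup} and Fact~\ref{Fhier}. For hardness, take a machine $\cM$ as in Fact~\ref{Fhier}, put $n=|\cM|+1$, and apply Propositions~\ref{Plow} and~\ref{Pfrom}. In case 3), use $k=n+3$, since $F_{\omega^\omega}(n)=F_{\omega^{n+1}}(n)$. If $\cM$ halts, then $S_k$ does not tolerate $(0,\infty,0,0)$. Otherwise it tolerates every $\nu$.

The same reductions give the lower bounds of the last statement. Its upper bounds follow from Proposition~\ref{Pobs}, part 3), because Proposition~\ref{Pto} allows $N_{l,o}=\infty$.
\end{proof}

\section{Comparison with the existing work}

As in the comparison made in \cite{hou}, we now allow control delays only. Write $\cL^N=\cL_{(0,N,0,0)}$. Let $s=\sigma_1\cdots\sigma_m$ be generated by $G$, and let $s^j$ be its prefix of length $j$. The window language $\cL_a^N$ of \cite{lin,liu} contains $s$ if and only if there are integers $j_1,\dots,j_m$ with
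\begin{equation}\label{win}
\max(0,i-1-N)\le j_i\le i-1,\qquad \sigma_i\in S(P(s^{j_i})).
\end{equation}

\begin{proposition}\label{Pwin}
\begin{enumerate}
\item We have $s\in\cL^N$ if and only if (\ref{win}) has a solution with $j_1\le\cdots\le j_m$.
\item If $\cL_a^N$ contains an unsafe string for some $N$, it does so for $N=(k+1)|Q||X|$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Each observation is delivered before the next plant event. If the command triggered by $\sigma_j$ is still queued when $\sigma_i$ occurs, it reaches age $i-j$. Given a run, let $j_i\le i-1$ be the largest index such that all commands triggered by $s^{j_i}$ are executed before $\sigma_i$. These indices are nondecreasing and satisfy (\ref{win}). Conversely, given such indices, execute before $\sigma_i$ exactly the outstanding commands triggered by $s^{j_i}$.

2) For an unbounded window, an event is enabled when it belongs to the union $W$ of the commands issued so far. A shortest unsafe string repeats no triple $(q,p,W)$. Along this string $W$ only grows, so it takes at most $k+1$ values. The string is therefore shorter than $(k+1)|Q||X|$, and a window of this size admits it.
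\end{proof}

Since $\cL^N\subseteq\cL_a^N$, the window model declares each system of Theorem~\ref{T2}, part 2), unsafe at a delay polynomial in $k+n$. Thus, already for $k=3$, it can underestimate a finite margin by an amount that has no primitive recursive bound.

We turn to the state estimates. Define
\[
\mathcal E^N(t)=\{\delta(q_0,s):s\in\cL^N,\ P(s)=t\},
\]
and define $\mathcal E_a^N(t)$ in the same way from $\cL_a^N$. The estimate in \cite{hou} also includes states entered by one further observable event that has not yet been delivered. The next theorem and its proof are unchanged if these states are added to both estimates.

\begin{theorem}\label{T4}
Assume that there are control delays only.
\begin{enumerate}
\item If the commands of $S$ are totally ordered by inclusion, in particular if $k\le1$, then $\cL^N=\cL_a^N$ and $\mathcal E^N=\mathcal E_a^N$ for all $N$.
\item For partially observed plants with $k=2$, it is undecidable whether $\mathcal E^N=\mathcal E_a^N$ for all $N$, even if $S$ has two states.
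\end{enumerate}
\end{theorem}

\begin{proof}
1) Let $s\in\cL_a^N$. In the $i$th window of (\ref{win}), let $j_i$ be the last index at which the command is largest. This command contains $\sigma_i$. If $j_{i+1}<j_i$, then both indices lie in both windows. Their commands are then equal, contrary to the choice of $j_{i+1}$. So $s\in\cL^N$ by Proposition~\ref{Pwin}.

2) Let $f_1,f_2$ be given by min-plus automata over $\Delta$. Put $\Sigma_o=\Delta\cup\{\iota\}$ and $\Sigma_c=\{a,b\}$, with new events $\iota,a,b$. The supervisor starts with $\Sigma_{uc}\cup\{a\}$ and issues $\Sigma_{uc}\cup\{b\}$ after every observation.

The plant first generates $\iota$. By one unobservable event, it then chooses an initial state of either automaton. A transition $e$ with letter $d$ and weight $c$ becomes the string $u_eu^cd$, where $u$ and all $u_e$ are distinct unobservable events. From an accepting state of the first automaton, $ua$ leads to a state $q_*$ with no outgoing transitions. From an accepting state of the second, $ba$ leads to $q_*$.

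Every string of the plant that does not contain $a$ is in both languages, as we can take $j_i=i-1$. So the estimates can differ only in $q_*$. The event $a$ requires index $0$ in (\ref{win}). After an accepting path of weight $c$ for a word $t$, this index is available exactly when $N\ge3+2|t|+c$. In the first automaton we can then take all indices to be $0$. In the second, the preceding $b$ requires a positive index, so no solution is nondecreasing. (This is the obstruction used in the example of \cite[Sec.~V]{hou}.) Hence
\begin{align*}
q_*\in\mathcal E^N(\iota t)&\iff N\ge3+2|t|+f_1(t),\\
q_*\in\mathcal E_a^N(\iota t)&\iff N\ge3+2|t|+\min\{f_1(t),f_2(t)\}.
\end{align*}
These conditions agree for all $N$ and $t$ if and only if $f_1\le f_2$. The result follows from Fact~\ref{Fkrob}.
\end{proof}

\section{Application}

The results extend from a given supervisor to synthesis with a required behavior. Let $R$ be a regular prefix-closed sublanguage of the plant language. A supervisor \emph{meets} $R$ if it permits $R$ on the ideal network, that is, if $R\subseteq\cL_{(0,0,0,0)}$.

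\begin{corollary}
The set of $\nu\in\mathbb N^4$ tolerated by some supervisor meeting $R$ is computable in the form given in Theorem~\ref{T1}. For fixed $k\ge3$ and given finite $N_o,N_{l,o},N_{l,c}$, deciding whether some supervisor meets $R$ and has $D=\infty$ is $\bF_{\omega^{k-2}}$-complete.
\end{corollary}

\begin{proof}
The standard subset construction gives a finite supervisor
\[
S_R(t)=\Sigma_{uc}\cup\{\sigma:(\exists s)\ s\sigma\in R,\ P(s)=t\}.
\]
A supervisor $S$ meets $R$ if and only if $S_R(t)\subseteq S(t)$ for all $t$. Enlarging commands enlarges $\cL_\nu$ \cite[Prop.~2]{hou}. So some supervisor meeting $R$ tolerates $\nu$ if and only if $S_R$ does. Theorems~\ref{T1} and~\ref{T3} give computability and the upper bound.

For hardness, use the plant from the proof of Theorem~\ref{T3} with $\Sigma_o=\bar\Gamma$, as Proposition~\ref{Pfrom} allows. Add a new initial state from which $u_0$ leads to the old one. Let $u_1$ lead from it to a safe state with self-loops on $\Gamma\cup\bar\Gamma$. If $R$ is the prefix closure of $u_1\{\bar aa:a\in\Gamma\}^*$, then $S_R=S_k$.
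\end{proof}

\section{Conclusion}

In the FIFO model, the delay and loss bounds tolerated by a finite supervisor can be computed. With the other bounds fixed, a finite margin for the control delay is at most quadratic for two controllable events and can be Ackermannian for three. Each further event raises the exponent in the complexity class $\bF_{\omega^{k-2}}$ by one. Whether the exact estimator improves on the window estimator at some delay is undecidable.

One case remains unclassified. For unbounded observation delay with a finite positive bound on observation losses, Proposition~\ref{Pdec} gives decidability and the lower bounds of Theorem~\ref{T3} apply, but we have not proved matching upper bounds.

\begin{thebibliography}{99}

\bibitem{lin} F. Lin, ``Control of networked discrete event systems: Dealing with communication delays and losses,'' \emph{SIAM J. Control Optim.}, vol.~52, no.~2, 2014.

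\bibitem{liu} Z. Liu, X. Yin, S. Shu, F. Lin, and S. Li, ``Online supervisory control of networked discrete event systems with control delays,'' \emph{IEEE Trans. Autom. Control}, vol.~67, no.~5, 2022.

\bibitem{hou} Y. Hou, Y. Ji, G. Wang, C.-Y. Weng, and Q. Li, ``Online state estimation for supervisor synthesis in discrete-event systems with communication delays and losses,'' arXiv:2201.04800, 2022.

\bibitem{zhang} R. Zhang, K. Cai, Y. Gan, and W. M. Wonham, ``Delay-robustness in distributed control of timed discrete-event systems based on supervisor localization,'' arXiv:1312.0821, 2013.

\bibitem{fraenzle} M. Fr\"anzle, P. Kr\"oger, S. Winter, and M. Zimmermann, ``On the existence of reactive strategies resilient to delay,'' arXiv:2305.19985, 2023.

\bibitem{aj} P. A. Abdulla and B. Jonsson, ``Verifying programs with unreliable channels,'' \emph{Inf. Comput.}, vol.~127, no.~2, 1996.

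\bibitem{cs} P. Chambart and Ph. Schnoebelen, ``The ordinal recursive complexity of lossy channel systems,'' in \emph{Proc. LICS}, 2008.

\bibitem{ss} S. Schmitz and Ph. Schnoebelen, ``Multiply-recursive upper bounds with Higman's lemma,'' in \emph{Proc. ICALP}, 2011.

\bibitem{ks} P. Karandikar and S. Schmitz, ``The parametric ordinal-recursive complexity of Post embedding problems,'' in \emph{Proc. FoSSaCS}, 2013, arXiv:1211.5259.

\bibitem{hier} S. Schmitz, ``Complexity hierarchies beyond Elementary,'' \emph{ACM Trans. Comput. Theory}, vol.~8, no.~1, 2016, arXiv:1312.5686.

\bibitem{ord} S. Schmitz, ``Complexity bounds for ordinal-based termination,'' in \emph{Proc. Reachability Problems}, 2014, arXiv:1407.5896.

\bibitem{krob} D. Krob, ``The equality problem for rational series with multiplicities in the tropical semiring is undecidable,'' \emph{Int. J. Algebra Comput.}, vol.~4, no.~3, 1994.

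\bibitem{vj} R. Valk and M. Jantzen, ``The residue of vector sets with applications to decidability problems in Petri nets,'' \emph{Acta Inform.}, vol.~21, 1985.

\bibitem{cfi} G. C\'ec\'e, A. Finkel, and S. Purushothaman Iyer, ``Unreliable channels are easier to verify than perfect channels,'' \emph{Inf. Comput.}, vol.~124, no.~1, 1996.

\end{thebibliography}

\appendix

\subsection{Proof of Proposition~\ref{Pup}}

\begin{proof}
Write $u\preceq v$ if there is a nondecreasing, letter-preserving map from the positions of $u$ to those of $v$. This relation is preserved by concatenation. For words $v$ and $b_1\cdots b_l$ over an alphabet $A$, we have
\begin{equation}\label{avoid}
b_1\cdots b_l\not\preceq v\ \Rightarrow\ v\in(A\setminus\{b_1\})^*\cdots(A\setminus\{b_l\})^*.
\end{equation}
To see this, strip from $v$ the longest prefix without $b_1$, then the longest prefix of the rest without $b_2$, and so on. If something remains after $l$ steps, the first positions of the successive remainders show that $b_1\cdots b_l\preceq v$.

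\emph{Step 1: shortest witnesses.} We may assume $L\ge M$. Fix a shortest witness and a matching, and let $r_i$ be the vertex after $i$ edges. Let $w_i$ be the word formed by the reads after the $i$th edge that are matched to writes among the first $i$ edges. Then $|w_i|\le L-i$.

Call a path \emph{feasible from} $v$ if it has a matching when preceded by writes of the letters of $v$. A path feasible from $u$ is feasible from every $v\succeq u$. The part of our witness after edge $i$ is feasible from $w_i$. Moreover, the first $i$ edges, followed by any path from $r_i$ that is feasible from $w_i$, have a matching: send a read that uses a letter of $w_i$ to the write originally matched to that letter. Minimality of $L$ therefore gives
\begin{equation}\label{bad}
i<j,\ r_i=r_j\ \Rightarrow\ w_j\not\preceq w_i.
\end{equation}
For each vertex $r$ of the witness, choose a path with fewer than $M$ edges from $r$ to a target, and let $z_r$ be the word that it reads. This path is feasible from $z_r$. By minimality again,
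\begin{equation}\label{short}
i\le L-M\ \Rightarrow\ z_{r_i}\not\preceq w_i.
\end{equation}

\emph{Step 2: $k\le2$.} By (\ref{avoid}) and (\ref{short}), each $w_i$ with $i\le L-M$ has at most $M-1$ maximal blocks of equal letters. Words with the same first letter and the same number of blocks are equivalent under $\preceq$. This leaves at most $2M-1$ classes. By (\ref{bad}), $L-M+1\le M(2M-1)$, so $L<2M^2$.

\emph{Step 3: $k\ge3$.} A \emph{pattern} is a list $E=(A_1,\dots,A_m)$ of nonempty proper subsets of the alphabet $\Gamma$. It denotes the language $A_1^*\cdots A_m^*$. Let $s(E)$ be the number of singletons in the list. With $\oplus$ denoting the natural sum of ordinals, put
\[
\rho(E)=\bigoplus_{j:\,|A_j|\ge2}\omega^{|A_j|-2}.
\]
The \emph{weight} of $E$ is $\omega^{\rho(E)}\cdot(s(E)+1)!$. Since $|A_j|\le k-1$, all weights are below $\omega^{\omega^{k-2}}$.

For $0\le t\le L-M$, let $c_t=(r_i,w_i)$ with $i=L-M-t$. The word in $c_t$ has length at most $M+t$. We construct finite multisets $\mathcal C_t$ of pairs $(r,E)$ that \emph{cover} all $c_{t'}$ with $t'\ge t$. This means that some pair has the vertex of $c_{t'}$ and a pattern containing the word of $c_{t'}$. By (\ref{avoid}) and (\ref{short}), we can choose $\mathcal C_0$ with at most $M$ patterns, each of length below $M$.

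Given $\mathcal C_t$, choose a pair $(r,E)$ that covers $c_t=(r,w)$. Write $w=v_1\cdots v_m$ with $v_j\in A_j^*$. For each nonempty $v_j=b_1\cdots b_l$, obtain $E_j$ from $E$ by replacing $A_j$ with the list $A_j\setminus\{b_1\},\dots,A_j\setminus\{b_l\}$ and deleting empty sets. Let $\mathcal C_{t+1}$ result from replacing $(r,E)$ by these pairs $(r,E_j)$.

Suppose that $(r,E)$ covers a later pair $(r,w')$, and write $w'=v_1'\cdots v_m'$ with $v_j'\in A_j^*$. By (\ref{bad}), $w\not\preceq w'$, so $v_j\not\preceq v_j'$ for some $j$. By (\ref{avoid}), $E_j$ contains $w'$. Thus $\mathcal C_{t+1}$ covers all later pairs.

Let $\alpha_t$ be the natural sum of the weights in $\mathcal C_t$, and put $s=s(E)$. If $|A_j|\ge2$, then $\rho(E_j)<\rho(E)$. If $|A_j|=1$, then $E_j$ has weight $\omega^{\rho(E)}\cdot s!$, and there are at most $s$ such $j$. The new patterns therefore have total weight strictly below
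\[
\omega^{\rho(E)}\cdot(s\cdot s!+1)\le\omega^{\rho(E)}\cdot(s+1)!.
\]
Hence $\omega^{\omega^{k-2}}>\alpha_0>\cdots>\alpha_{L-M}$.

It remains to bound the norms. Put $y=M+t+1\ge2$. Each pattern in $\mathcal C_t$ has length at most $M+t(M+t)\le y^2$, and $\mathcal C_t$ has at most $M+ty^2\le y^4$ members. Since
\[
y^4(y^2+1)!\le(y^2+3)!\le2^{(y^2+3)^2}\le h^3(y+1),
\]
the norm of $\alpha_t$ is at most $\max\{k,h^3(y+1)\}\le h^t(h^3(M+k))$. Fact~\ref{Ford} now gives $L-M+1\le F_{h,\alpha}(h^3(M+k))$ for both values of $\alpha$.
\end{proof}

\subsection{Proof of Proposition~\ref{Plow}}

We compute the budget $B$, simulate $\cM$ within it, and then reverse the computation to check that none of the budget was lost. This plan, the codes, the three rewriting rules, and their robustness come from \cite{cs,ks}. We verify them under our conventions. The saving of one letter takes place in Steps 2 and 3.

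\begin{proof}
Put $K=k-3$.

\emph{Step 1: codes.} Consider words over $\{a_0,\dots,a_K,\star\}$. Let $\beta(u)$ be the ordinal sum, from left to right, of $\omega^i$ over the letters $a_i$ of $u$. The \emph{index} of an occurrence of $\star$ is $\beta(u)$, where $u$ is the prefix before it. If the stars of $w$ have indices $\beta_1,\dots,\beta_m$ in order, put
\[
\Phi_w=F_{\beta_m}\circ\cdots\circ F_{\beta_1},
\]
which is the identity for $m=0$. A \emph{code} is a word in $(a_K^*\cdots a_0^*\,\star)^*$. The following claim is proved in Appendix C.

\begin{claim}\label{Crob}
If $w$ is a code, $w'$ is obtained from $w$ by deleting letters, and $1\le x'\le x$, then $\Phi_{w'}(x')\le\Phi_w(x)$.
\end{claim}

For a code $w$, let $[a_iw]$ be $a_iw$ if this is a code, and $w$ otherwise. In the second case $w$ is empty or starts with some $a_j$, $j>i$, so omitting $a_i$ changes no index. For codes on the left, with $v$ free of stars, consider the rules
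\begin{align*}
({\star}w,\,x)&\to(w,\,x+1),\\
(va_0{\star}w,\,x)&\to(v\,{\star}^{x+1}[a_0w],\,x),\\
(va_{i+1}{\star}w,\,x)&\to(v\,a_i^{x+1}{\star}[a_{i+1}w],\,x).
\end{align*}
Each rule produces a code. It applies a defining equation of the fast-growing functions to the first star and preserves the indices of the other stars. So it preserves the value of $\Phi$. It also replaces one index by finitely many smaller ones, so rewriting terminates, necessarily at the empty code. No rule increases the number of letters $a_K$. Starting from $(a_K^{n+1}{\star},n)$, we reach $(\varepsilon,B)$, since $F_{\omega^K(n+1)}(n)=F_{\omega^{K+1}}(n)=B$.

\emph{Step 2: many channels over $K+1$ letters.} We build a lossy channel system over $\Delta=\{a_0,\dots,a_{K-1},\star\}$ that may also reset a channel to empty. A \emph{record} is a triple $(w,x,\mathbf z)$. Here $w$ is a code with at most $n+1$ letters $a_K$, $x\ge1$, and $\mathbf z$ is a vector of counter values of $\cM$. Its \emph{value} is $\Phi_w(x)+\sum_iz_i$.

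A record is stored in a bank of channels. Each number is written in unary in its own channel. If $w=w_0a_Kw_1\cdots a_Kw_j$ with $w_i\in\Delta^*$, the factors $w_i$ occupy separate channels and $j\le n+1$ is kept in the finite control. Reading or writing $a_K$ means passing to the next channel, and at most $j$ such steps are allowed when reading. Thus $a_K$ is never stored as a letter.

We use two banks. A \emph{pass} for a relation on records resets the spare bank, reads a record from the current bank while writing a related record to the spare bank, and exchanges the banks. Each rule has a pass of polynomial size. For example, the pass for the third rule copies $v$, reads $a_{i+1}\star$, and writes $a_i$. It then copies $x$, writing one more $a_i$ for each unit. Finally it writes $\star$, decides from the next letter whether to write $a_{i+1}$, and copies the rest. The ends of words are guessed. The finite control checks that input and output are records, by remembering the last letters and counting the letters $a_K$. Exchanging reads and writes gives a pass for the inverse rule.

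The system runs as follows.
\begin{enumerate}
\item Write $C_0=(a_K^{n+1}{\star},n,\mathbf0)$, and apply any number of rules.
\item Make one pass that copies a record of the form $(\varepsilon,x,\mathbf0)$.
\item Simulate $\cM$ on records with empty code. An increment moves a unit from $x$ to $z_i$, and a decrement moves it back. A successful zero test copies a record with $z_i=0$.
\item When $\cM$ halts, move any number of units from $\mathbf z$ to $x$. Apply any number of inverse rules, read $C_0$, and accept.
\end{enumerate}
If $\cM$ halts, there is an accepting run, because the counter sum stays below $B$.

Conversely, consider an accepting run. Within a pass, the records read and written have the same value. The record read is obtained from the one last written by deleting letters and decreasing numbers. By Claim~\ref{Crob}, the value never increases. It begins and ends at $B$, so it is constant. For records with empty code, any decrease of a number decreases the value. Hence the simulation in 3) is exact, and $\cM$ halts. Moreover, the pass in 2) reads $x=B$, so the channels hold at least $B$ letters when it starts.

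\emph{Step 3: one channel over $K+2$ letters.} If there are $c$ channels, store their contents as $v_1\#\cdots v_c\#$, with a new letter $\#$. Begin by writing $\#^c$. Simulate each operation by one round through the $c$ blocks. In each block, repeatedly read a letter of $\Delta$ and write it back, then read $\#$ and write $\#$. In the block on which the operation acts, a read consumes its letter before the copying, a write adds its letter after the copying, and a reset omits the copying. At acceptance, read $\#$ another $c$ times.

This simulates every run of Step 2. On any accepting path, $\#$ is read as often as it is written. So an accepting run loses no $\#$, and the $j$th one read is the $j$th one written. The blocks therefore stay aligned, and the run induces an accepting run of Step 2.

\emph{Step 4: a channel automaton over $K+3$ letters.} We neutralize repeated reads with a spacer, as is done for duplicating channels in \cite{cfi}. For a new letter $\diamond$, replace each ${!a}$ by ${!a}\,{!\diamond}$ and each ${?a}$ by ${?a}\,{?\diamond}$. An accepting run of Step 3 gives a witness.

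Conversely, consecutive reads of a witness have different letters, so every matching is strictly increasing. Delete the spacers, and let each unmatched letter be lost as soon as it is written. This gives an accepting run of Step 3, so $\cM$ halts. Between rounds of this run, every letter in the channel is matched to a future read. By Step 2, at some such point there are at least $B$ letters. Thus the load is at least $B$.
\end{proof}

\subsection{Proof of Claim~\ref{Crob}}

\begin{proof}
We work on the positive integers, and call $f$ \emph{expansive} if it is nondecreasing and $f(x)>x$. Define operators by
\[
(T_0f)(x)=f^{x+1}(x),\qquad(T_{i+1}f)(x)=(T_i^{x+1}f)(x).
\]
For $\eta=\omega^{i_1}+\cdots+\omega^{i_s}$ with $i_1\ge\cdots\ge i_s$, put $\|\eta\|=s$ and $T[\eta]=T_{i_s}\cdots T_{i_1}$. Induction on $i$ shows that $F_{\mu+\omega^i}=T_iF_\mu$ whenever all exponents of $\mu$ are at least $i$. For expansive $f,f'$, the following hold.
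\begin{enumerate}
\item[(a)] $T_if$ is expansive, and $T_if>f$ pointwise.
\item[(b)] If $f\le f'$ on $[y,\infty)$, then $T_if\le T_if'$ on $[y,\infty)$.
\item[(c)] If $\eta<\omega^i$ and $x\ge\|\eta\|$, then $(T[\eta]f)(x)\le(T_if)(x)$.
\end{enumerate}
For $i=0$, (a) follows from monotonicity of $f$ and $f^{x+1}(x)\ge f(f(x))>f(x)$. Property (b) holds because the iterates stay in $[y,\infty)$, and (c) follows from (a). For $i+1$, (a) and (b) follow by applying the case $i$ repeatedly, since the functions $T_i^jf$ increase with $j$. For (c), write $\eta=\omega^ic+\eta'$ with $\eta'<\omega^i$. Then $c\le x$, and
\[
(T[\eta']T_i^cf)(x)\le(T_i^{c+1}f)(x)\le(T_{i+1}f)(x).
\]
By (a), we also have $F_\eta(x)>\|\eta\|$.

To pass from $w$ to $w'$, first delete the required letters $a_i$ one at a time, which always leaves a code. Then delete the required stars. Deleting a star removes an expansive factor from $\Phi_w$, which cannot increase it. Decreasing $x$ cannot increase the value either. It remains to treat the deletion of one letter $a_i$ from a code.

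Write the prefix before this letter as $uv$, where $u$ is empty or ends in a star and $v$ has no star. Put $y=\Phi_u(x)$. Then $y\ge\|\beta(u)\|$, since either $\beta(u)=0$ or the last factor applied is $F_{\beta(u)}$. Write $\beta(uv)=\mu+\eta$, where all exponents of $\mu$ are at least $i$ and $\eta<\omega^i$. If $v$ is nonempty, its last letter is some $a_j$ with $j\ge i$, so $\eta=0$. In either case $\|\eta\|\le y$.

The index of a later star changes from $\mu+\omega^i+\rho$ to $\mu+\eta+\rho$, for some $\rho$. If $\rho\ge\omega^{i+1}$, these ordinals are equal. Otherwise, let $\eta'$ consist of the terms of $\eta$ that are not absorbed by $\rho$. The sums $\mu+\eta'+\rho$ and $\mu+\omega^i+\rho$ both have nonincreasing exponents. By (c) and (b),
\[
F_{\mu+\eta+\rho}=T[\rho]\,T[\eta']F_\mu\le T[\rho]\,T_iF_\mu=F_{\mu+\omega^i+\rho}
\]
on $[y,\infty)$. All later factors receive arguments at least $y$ and are nondecreasing, so the deletion does not increase the value.
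\end{proof}

\end{document}
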